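\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newcommand{\E}{{\mathbb E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\eps}{\varepsilon}

\title{\large\textsf{\textbf{A short proof of the drift and spread formulas for minimum reversion}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the minimum reversion model of Kleinow and Vellekoop, the components of a time series are pulled towards whichever of them is currently lowest. The main theorem on this model gives the long term drift and the expected spread of two components. We prove it by subtracting and adding the two model equations. The argument needs no Markov chain theory, and the only integral it uses is the mean absolute value of a Gaussian variable.

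We also obtain both limits for any number of components, a case which Kleinow and Vellekoop studied by simulation.
\end{abstract}

\section{Introduction}

Time series which describe related populations often have a trend and yet stay close to each other, a behaviour known as co-integration \citep{EG}. \citet{KV} introduced a model in which a single mechanism produces both features: in each period every population closes, on average, a fixed fraction of its distance to the population with the lowest value. They applied the model to human mortality, where it describes countries which learn from the best performer.

Their main result, Proposition 2 in their paper, quantifies this effect for two populations. It gives the limits of the expected increments of the minimum and the maximum, and of the expected distance between them. Their proof, which is the only one we know of, has four stages. The conditional means of the next minimum and maximum are calculated from truncated Gaussian moments. The distance is shown to be a geometrically ergodic Markov chain, using a Lyapunov function and Theorem 15.0.1 of \citet{MT}. Its invariant distribution is identified from an integral equation. Finally, the conditional drift is integrated against this distribution.

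We show that all four stages can be omitted. The \emph{difference} of the two model equations is a linear recursion, which gives the spread. Their \emph{sum} expresses the drift as a linear function of the spread. At no point do we need to know which population is in the lead.

Both operations have precedents. Kleinow and Vellekoop themselves observe that differences of components are autoregressive when they prove co-integration, although they do not use this for their main result. The same cancellation of a common target is used in consensus-based optimization \citep{HJK,GHN}. Finding a common growth rate by summing over all particles is a standard device for rank-based diffusions \citep{BFK,PP}. The decomposition which we use in higher dimensions is an explicit instance of a common trend representation; see \citet{SW} for linear models and \citet{DM} for nonlinear ones. Our contribution is to notice that these elementary devices give the whole theorem, as well as its extension to more populations. No result from these papers is needed in the proofs.

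Section \ref{sec:model} specifies the model and proves the theorem. Section \ref{sec:many} treats an arbitrary number of populations, and Section \ref{sec:concl} concludes.

\section{Minimum Reversion Model}\label{sec:model}

\subsection{Specification}

Let $\kappa_t=(\kappa_{t,1},\ldots,\kappa_{t,C})'$, $t=0,1,\ldots$, be a time series in ${\mathbb R}^C$ with $C\geq2$, and write
\[
m_t=\min_c\kappa_{t,c},\qquad M_t=\max_c\kappa_{t,c}.
\]
The two propositions of \citet{KV} concern the dynamics
\begin{equation}\label{eq:model}
\kappa_{t+1,c}-\kappa_{t,c}=\mu+\lambda(m_t-\kappa_{t,c})+\eps_{t+1,c},\qquad c=1,\ldots,C,
\end{equation}
where $\mu\in{\mathbb R}$ and $0<\lambda<1$. The vectors $\eps_1,\eps_2,\ldots$ are independent with distribution $N(0,\Sigma)$; in the original notation $\eps_{t,c}=\sigma_cZ_{t,c}$. We allow any covariance matrix $\Sigma$ and any integrable initial value $\kappa_0$ which is independent of the noise, for example a constant. We put $a=1-\lambda$, so that $1-a^2=\lambda(2-\lambda)$.

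We first record the co-integration property in an explicit form. It is needed in Section \ref{sec:many} only, so readers interested in the main theorem can go directly to Section \ref{sec:two}. We write $\one=(1,\ldots,1)'$, and $\min y$ and $\max y$ for the extreme coordinates of a vector $y$.

\begin{proposition}\label{prop:trend}
Define $Y_0=\kappa_0$ and $Y_{t+1}=aY_t+\eps_{t+1}$. Then
\begin{equation}\label{eq:trend}
\kappa_t=Y_t+A_t\one,\qquad\text{where}\quad A_0=0,\quad A_{t+1}=A_t+\mu+\lambda\min Y_t.
\end{equation}
The components are co-integrated in the following sense: the differences $\kappa_{t,c}-\kappa_{t,c'}$ and the increments $\kappa_{t+1}-\kappa_t$ are stationary if $\kappa_0\sim N(0,\Sigma/(1-a^2))$, and for any other $\kappa_0$ they differ from stationary processes by $O(a^t)$.
\end{proposition}

\begin{proof}
If \eqref{eq:trend} holds at time $t$, then $m_t=\min Y_t+A_t$, so \eqref{eq:model} gives
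\[
\kappa_{t+1}=a(Y_t+A_t\one)+\eps_{t+1}+(\mu+\lambda\min Y_t+\lambda A_t)\one=Y_{t+1}+A_{t+1}\one.
\]
This proves \eqref{eq:trend} by induction. The differences and increments are therefore fixed Lipschitz functions of $(Y_t,Y_{t+1})$. The autoregression $Y$ is stationary under the stated initial distribution, and changing $Y_0$ by $y$ changes $Y_t$ by $a^ty$.
\end{proof}

\subsection{The two dimensional case}\label{sec:two}

Let $C=2$, and let $\eps_{t,1}$ and $\eps_{t,2}$ have standard deviations $\sigma_1,\sigma_2$ and correlation $\rho$. Their difference then has standard deviation
\[
s=\sqrt{\sigma_1^2+\sigma_2^2-2\rho\sigma_1\sigma_2}.
\]

\begin{proposition}[Kleinow and Vellekoop]\label{prop:two}
In model \eqref{eq:model} with $C=2$,
\begin{equation}\label{eq:drift}
\lim_{t\to\infty}\E[M_{t+1}-M_t]=\lim_{t\to\infty}\E[m_{t+1}-m_t]=\mu-s\sqrt{\frac{\lambda}{2\pi(2-\lambda)}}
\end{equation}
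and
\begin{equation}\label{eq:spread}
\lim_{t\to\infty}\E[M_t-m_t]=s\sqrt{\frac{2}{\lambda\pi(2-\lambda)}}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Subtract} the two equations in \eqref{eq:model}. The minimum cancels, and $X_t=\kappa_{t,1}-\kappa_{t,2}$ satisfies
\[
X_{t+1}=aX_t+(\eps_{t+1,1}-\eps_{t+1,2}).
\]
Hence $X_t-a^tX_0$ is a centred Gaussian variable with variance $s^2\sum_{j=0}^{t-1}a^{2j}\to s^2/(\lambda(2-\lambda))$. Its mean absolute value is $\sqrt{2/\pi}$ times its standard deviation. Since $M_t-m_t=|X_t|$ and $\E|a^tX_0|\to0$, this proves \eqref{eq:spread}. Call that limit $d$.

\emph{Add} the two equations in \eqref{eq:model}, use $\kappa_{t,1}+\kappa_{t,2}=M_t+m_t$, and take expectations:
\begin{equation}\label{eq:sum}
\E[M_{t+1}-M_t]+\E[m_{t+1}-m_t]=2\mu-\lambda\,\E[M_t-m_t].
\end{equation}
The sum of the two terms on the left thus tends to $2\mu-\lambda d$. Their difference equals $\E[M_{t+1}-m_{t+1}]-\E[M_t-m_t]$, which tends to $d-d=0$. So each term tends to $\mu-\lambda d/2$, and this is \eqref{eq:drift}.
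\end{proof}

The proof also explains the result. Only the trailing population is pulled down, on average by $\lambda d$ per period in the long run. Since the two populations stay together, each gains half of this amount. The half-normal limit distribution of $M_t-m_t$, which the original proof obtains from an integral equation, can be read off from the first step.

The general specification of \citet{KV} also permits $\lambda=0$. For $s>0$ the proposition remains true in that case if \eqref{eq:spread} is read as $+\infty$. Indeed, $X_t$ is then distributed as $X_0+s\sqrt t\,N$, with $N$ standard Gaussian and independent of $X_0$. Thus $\E|X_t|\to\infty$, while $\big|\E|X_{t+1}|-\E|X_t|\big|\leq s(\sqrt{t+1}-\sqrt t)\to0$. By \eqref{eq:sum}, both expected increments tend to $\mu$.

\section{The Learning Effect for Any Number of Populations}\label{sec:many}

\subsection{Exact drift and spread}

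For $C>2$ the minimum and the maximum no longer determine the sum of the components, and we use \eqref{eq:trend} instead. The dimension and the covariance matrix turn out to affect the limits only through the constant
\[
\gamma=\E\big[\max_c\eps_{1,c}\big].
\]

\begin{proposition}\label{prop:many}
In model \eqref{eq:model} with any $C\geq2$,
\[
\lim_{t\to\infty}\E[M_{t+1}-M_t]=\lim_{t\to\infty}\E[m_{t+1}-m_t]=\mu-\gamma\sqrt{\frac{\lambda}{2-\lambda}}
\]
and
\[
\lim_{t\to\infty}\E[M_t-m_t]=\frac{2\gamma}{\sqrt{\lambda(2-\lambda)}}.
\]
\end{proposition}

\begin{proof}
The Gaussian vector $Y_t-a^t\kappa_0=\sum_{j=0}^{t-1}a^j\eps_{t-j}$ is distributed as $v_t\eps_1$, where
\[
v_t=\Big(\sum_{j=0}^{t-1}a^{2j}\Big)^{1/2}\ \longrightarrow\ v=\frac1{\sqrt{\lambda(2-\lambda)}}.
\]
Its expected maximum is $v_t\gamma$ and, by symmetry, its expected minimum is $-v_t\gamma$. Adding $a^t\kappa_0$ changes these values by at most $a^t\,\E\max_c|\kappa_{0,c}|$, so $\E\max Y_t\to v\gamma$ and $\E\min Y_t\to-v\gamma$.

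By \eqref{eq:trend} we have $M_t=\max Y_t+A_t$ and $m_t=\min Y_t+A_t$. The expected spread therefore tends to $2v\gamma$. Both expected increments have the same limit as $\E[A_{t+1}-A_t]=\mu+\lambda\,\E\min Y_t$, which is $\mu-\lambda v\gamma$.
\end{proof}

For $C=2$ we have $\gamma=\frac12\E|\eps_{1,1}-\eps_{1,2}|=s/\sqrt{2\pi}$, in agreement with Proposition \ref{prop:two}.

\subsection{Comparison with simulations}

When $\Sigma$ is the identity matrix, $\gamma$ is the expected maximum of $C$ independent standard Gaussian variables, which was tabulated by \citet{Harter}. Table \ref{tab} compares the resulting limits with the Monte Carlo estimates of \citet{KV} for $\lambda=0.4$.\footnote{Their text gives $s=1$ for these simulations, but their tables correspond to $\sigma_c=1$, so that $s=\sqrt2$. This can be seen from their column of exact values: for $\lambda=0.4$ and $\mu=0$, formula \eqref{eq:drift} gives $-0.1995$ if $s=1$ and the tabulated $-0.2821$ if $s=\sqrt2$.} The values agree to within one unit in the fourth decimal place.

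\begin{table}[ht]
\centering\small
\caption{Limits from Proposition \ref{prop:many} for $\mu=0$, $\lambda=0.4$ and $\Sigma=I$, with the simulated values reported in Tables 1 and 2 of \citet{KV}.}
\label{tab}
\medskip
\begin{tabular}{lrrrrrr}
 & $C=2$ & $C=3$ & $C=4$ & $C=8$ & $C=16$ & $C=32$\\[2pt]
$\gamma$ & 0.56419 & 0.84628 & 1.02938 & 1.42360 & 1.76599 & 2.06967\\[2pt]
Drift, exact & $-0.2821$ & $-0.4231$ & $-0.5147$ & $-0.7118$ & $-0.8830$ & $-1.0348$\\
Drift, simulated & $-0.2821$ & $-0.4231$ & $-0.5147$ & $-0.7118$ & $-0.8830$ & $-1.0348$\\[2pt]
Spread, exact & 1.4105 & 2.1157 & 2.5734 & 3.5590 & 4.4150 & 5.1742\\
Spread, simulated & 1.4104 & 2.1156 & 2.5735 & 3.5591 & 4.4150 & 5.1742
\end{tabular}
\end{table}

\section{Conclusions and Further Research}\label{sec:concl}

The nonlinear term in the minimum reversion model shifts all components by the same amount. The spread is therefore that of a linear Gaussian autoregression. In every dimension, the additional downward drift is $\lambda/2$ times the limiting expected spread.

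Kleinow and Vellekoop suggest studying reversion to other rank statistics, and the same arguments cover this case. Let $g(y)$ be the $k$th smallest coordinate of $y$, and replace $m_t$ by $g(\kappa_t)$ in \eqref{eq:model}. Since $g(y+b\one)=g(y)+b$, the induction for \eqref{eq:trend} gives $A_{t+1}=A_t+\mu+\lambda g(Y_t)$. Since $g$ is Lipschitz and positively homogeneous, $\E g(Y_t)\to v\,\E g(\eps_1)$. The spread is thus unchanged and the limiting drift becomes $\mu+\sqrt{\lambda/(2-\lambda)}\;\E g(\eps_1)$.

Like the original theorem, our results assume that all populations have the same parameter $\lambda$. With population-specific parameters the minimum no longer cancels from the differences, and exact formulas would require a further idea.

\end{document}
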